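# The Communication Cost of Well-Conditioned Lasso Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed Lasso solvers are tuned by sweeping a grid of penalty values with warm starts. This paper bounds how much communication can be saved when computing such a path. The pooled Gram matrix of the $p$ predictors has condition number at most a fixed $\kappa>1$, the penalty ranges over one octave, and the normalized responses have energy $O(p)$. Every agent must learn the path to root-mean-square error $\epsilon$. When $p$ and the grid size are at least $1/\epsilon$, every protocol, even a randomized one, must in the worst case send $p\,\epsilon^{-\alpha(\kappa)+o(1)}$ bits across any given cut of the network, where $\alpha(\kappa)=1/(1+\frac{2}{\pi}\arctan\kappa^{-1/2})$. A deterministic bisection scheme matches this exponent whenever no coefficient takes both signs along the path, a class that contains the hard instances. Without that restriction it attains $\alpha(2\kappa-1)$. Both exponents improve on the value one given by known guarantees for approximate paths. The arctangent comes from the exact norm of the map $u\mapsto|u|$ on a fractional Sobolev space, which is computed here.**

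***Index Terms*—Communication complexity, distributed linear regression, Lasso, regularization path, warm starts.**

## I. Introduction

Suppose that $J$ agents hold training sets $\{y_j,X_j\}$ involving the same $p$ predictors. For a penalty $\lambda>0$, their joint Lasso estimate is

$$\beta(\lambda)=\arg\min_{\beta}\ \frac12\sum_{j=1}^J\|y_j-X_j\beta\|^2+\lambda\|\beta\|_1. \tag{1}$$

A good value of $\lambda$ is seldom known in advance, so one usually computes the *path* $\lambda\mapsto\beta(\lambda)$.

Mateos, Bazerque and Giannakis [1] showed how to solve (1) by exchanging $p$-dimensional estimates between neighbors. They obtain the path on a grid of $L$ penalties by initializing each run at the previous solution, as in [2], and report that a few iterations per grid point suffice. Even a single iteration per point amounts to $pL$ transmitted scalars when the estimates are dense. Since nearby solutions are strongly related, one may hope for much less. Indeed, for an orthonormal design one vector determines the entire path.

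The exact path can have exponentially many linear pieces [3]. For approximate paths, $O(\gamma^{-1/2})$ fits guarantee an optimality gap $\gamma$ [3]–[5]. For a well-conditioned design, this means $O(1/\epsilon)$ fits for coefficient error $\epsilon$. Communication bounds are available for a single convex program or regression [6]–[8], for the optimal value of a single Lasso [9], and for statistical estimation under sparsity [10]. These results do not determine how the cost of a path grows with its accuracy.

This paper shows that the growth is governed by

$$s(\kappa):=1+\frac2\pi\arctan\frac1{\sqrt\kappa},\qquad \alpha(\kappa):=\frac1{s(\kappa)}, \tag{2}$$

where $\kappa>1$ bounds the condition number of the pooled Gram matrix. Under the normalization of Section II, some paths contain nearly $p$ new bits at each of $\min\{L,p,\epsilon^{-\alpha(\kappa)}\}$ grid points. Conversely, about that many fits suffice if no coefficient takes both signs. Coefficients may still enter and leave the model any number of times. For unrestricted signs, the upper bound is proved with $2\kappa-1$ in place of $\kappa$.

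Section II states the problem. Section III establishes a dimension-free smoothness bound for the path, which Section IV turns into a distributed algorithm. Section V gives the lower bound, and Section VI discusses what remains open. Proofs are in the Appendix.

## II. Problem Statement

The agents communicate over a connected graph. Let $X$ and $y$ stack their data, and put $H:=X^TX$ and $b:=X^Ty$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $|\cdot|$ acts entrywise.

Fix $\kappa>1$. By rescaling $X$ and $y$, any problem whose Gram matrix has condition number at most $\kappa$, considered over one octave of penalties, can be brought to the form

$$\kappa^{-1/2}I\preceq H\preceq\kappa^{1/2}I,\qquad \lambda\in[1,2]. \tag{3}$$

Let $\mathcal P(\kappa)$ be the class of data satisfying (3) and $\|y\|\le4\sqrt p$. The upper bounds below hold with any constant in place of $4$. Let $\mathcal P_0(\kappa)\subset\mathcal P(\kappa)$ be the subclass in which no entry of $\beta(\lambda)$ takes both a positive and a negative value on $[1,2]$.

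As in the experiments of [1], the grid is logarithmic: $\lambda_l:=2^{l/L}$ for $l=0,\ldots,L-1$. Let $0<\epsilon\le1/2$. A protocol is *$\epsilon$-accurate* on a class if, for all data in the class, with probability at least $2/3$ every agent outputs vectors $\tilde\beta(\lambda_l)$ with

$$\frac1{pL}\sum_{l=0}^{L-1}\|\tilde\beta(\lambda_l)-\beta(\lambda_l)\|^2\le\epsilon^2. \tag{4}$$

Local computation and shared randomness are free. The cost across a cut is the worst-case number of bits exchanged by its two sides, regarded as the parties of a standard two-party protocol.

Positive constants $c,C$, and those hidden in $O(\cdot)$, may depend on $\kappa$, $J$ and the exponents $s,\delta$ introduced below. They never depend on $p$, $L$, $\epsilon$ or the data.

## III. Smoothness of the Lasso Path

### A. An Absolute Value Reformulation

For data in $\mathcal P_0(\kappa)$, changing the signs of some predictors makes the path nonnegative. It then minimizes $\frac12\beta^TH\beta-(b-\lambda\mathbf 1)^T\beta$ over $\beta\ge0$. The optimality conditions are

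$$w:=H\beta-b+\lambda\mathbf 1\ge0,\qquad\beta\ge0,\qquad\beta^Tw=0.$$

Setting $z:=\beta-w$ gives $|z|=\beta+w$, and hence

$$z=W|z|+2(I+H)^{-1}(b-\lambda\mathbf 1),\qquad W:=(I+H)^{-1}(I-H). \tag{5}$$

This is the classical modulus form of a complementarity problem; see, e.g., [11]. By (3),

$$\|W\|\le\rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The matrix $W$ shrinks a curve, whereas the absolute value folds it and creates higher frequencies. The smoothness of the path is set by the balance between these two effects.

### B. The Exact Effect of Folding

For $1<s<3/2$ and a compactly supported function $u$ on $\mathbb R$, define

$$\|u\|_{(s)}^2:=\frac1{2\pi}\int|\xi|^{2s}\|\hat u(\xi)\|^2\,d\xi,\qquad\hat u(\xi):=\int u(x)e^{-i\xi x}dx.$$

Let $\mathcal U$ consist of the real, continuous, compactly supported, piecewise smooth functions for which $\{u\ne0\}$ has finitely many components. Their transforms are $O(\xi^{-2})$, so their norms are finite.

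Bourdaud and Meyer [12] proved that $u\mapsto|u|$ is bounded in this range of $s$. Musina and Nazarov [13] studied it through the interaction between the positive and negative parts of $u$. What is needed here is the best constant.

**Lemma 1:** *Let $1<s<3/2$. Every $u\in\mathcal U$ satisfies*

$$\big\||u|\big\|_{(s)}\le C_s\|u\|_{(s)},\qquad C_s:=\frac{1+\tan\frac{\pi(s-1)}2}{1-\tan\frac{\pi(s-1)}2}. \tag{6}$$

*The constant is best possible, even among functions for which both $u$ and $|u|$ are infinitely differentiable.*

Since $1/\rho=(1+\kappa^{-1/2})/(1-\kappa^{-1/2})$, it follows that

$$\rho C_s<1\ \text{ for } s<s(\kappa),\qquad\rho C_s>1\ \text{ for } s>s(\kappa). \tag{7}$$

The first inequality yields the following bound.

**Proposition 1:** *Suppose that the data lie in $\mathcal P_0(\kappa)$ and $1<s<s(\kappa)$, or that they lie in $\mathcal P(\kappa)$ and $1<s<s(2\kappa-1)$. Then*

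$$\int_1^2\!\!\int_1^2\frac{\|\beta'(\lambda)-\beta'(\lambda')\|^2}{|\lambda-\lambda'|^{2s-1}}\,d\lambda\,d\lambda'\le Cp. \tag{8}$$

In words, the path has $s$ derivatives in the mean-square sense, with a bound per coordinate that does not depend on the number of kinks.

## IV. Distributed Path Computation by Bisection

Put $\tau:=\epsilon/(12\kappa)$. A *fit* at $\lambda$ gives all agents a common pair $(\tilde\beta,\tilde g)$ such that

$$\|\tilde\beta-\beta(\lambda)\|\le\tau\sqrt p,\qquad\|\tilde g-(H\tilde\beta-b)\|\le\tau\sqrt p. \tag{9}$$

The Appendix shows that a fit costs $O(p\log^2(1/\epsilon))$ bits per link.

The gradient $H\beta-b$ is affine in $\beta$. Interpolating two fits therefore gives both a candidate solution and its approximate gradient at every intermediate penalty. With no further communication, each agent can evaluate the residual

$$r(\lambda):=\big\|\tilde\beta(\lambda)-\mathcal S\big(\tilde\beta(\lambda)-\mu\tilde g(\lambda),\,\mu\lambda\big)\big\|,\qquad\mu:=\kappa^{-1/2}, \tag{10}$$

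where $\mathcal S(\cdot,t)$ is entrywise soft-thresholding at level $t$. This leads to Algorithm 1.

---

**Algorithm 1: Path bisection**

Obtain fits at $\lambda=1$ and $\lambda=2$. All agents place $[1,2]$ in a queue, and run

**while** the queue is nonempty **do**

1. Remove an interval, and interpolate its two endpoint fits linearly in $\lambda$.
2. If $r(\lambda)\le6\tau\sqrt p$ throughout the interval, accept the interpolant.
3. Otherwise, obtain a fit at the midpoint and queue both halves.

**end while**

---

The number of fits is bounded by the adaptive partition argument of Birman and Solomyak [14].

**Proposition 2:** *Let $0<\delta<1$. Put $a:=\alpha(\kappa)$ for data in $\mathcal P_0(\kappa)$, and $a:=\alpha(2\kappa-1)$ for data in $\mathcal P(\kappa)$. Algorithm 1 stops after $O(\epsilon^{-a-\delta})$ fits, and its output satisfies $\|\tilde\beta(\lambda)-\beta(\lambda)\|\le\epsilon\sqrt p$ for all $\lambda\in[1,2]$. Moreover, there is a deterministic $\epsilon$-accurate protocol that sends at most*

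$$Cp\,\min\{L,\ p,\ \epsilon^{-a-\delta}\}\,\log^2(1/\epsilon) \tag{11}$$

*bits over each link.*

**Remark 1 (Optimality Gap):** The thresholded vector in (10) can be formed locally. On accepted intervals, the cost (1) has a subgradient of norm $O(\epsilon\sqrt p)$ at that vector. By strong convexity, its optimality gap is $O(\epsilon^2p)$. A gap $\gamma p$ is thus attained along the whole octave with $O(\gamma^{-(a+\delta)/2})$ fits. For well-conditioned problems, this improves on the exponent $1/2$ in [3]–[5].

## V. A Lower Bound for All Protocols

The construction has two steps. The first shows that absolute value equations with arbitrary, possibly nonsymmetric, matrices can be realized by the Lasso with an arbitrarily small loss in conditioning. Write $x^\pm:=\max(\pm x,0)$.

**Lemma 2:** *Fix $\rho_1<\rho$ and $C_0>0$. Let $M\in\mathbb R^{N\times N}$ satisfy $\|M\|\le\rho_1$, and let $\|c_0\|,\|c_1\|\le C_0\sqrt N$. Suppose that the unique solution of*

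$$x=M|x|+c_0+\lambda c_1 \tag{12}$$

*satisfies $\|x(\lambda)\|_\infty\le2$ on $[1,2]$. Then there are data in $\mathcal P_0(\kappa)$ with $(R+2)N$ predictors whose path is nonnegative and has $(x(\lambda)^+,x(\lambda)^-)$ as its first $2N$ entries. The integer $R$ depends only on $\kappa,\rho_1,C_0$.*

The second step uses the other inequality in (7). For $s>s(\kappa)$, there is a waveform that gains more from folding than it loses from multiplication by $\rho$. Take its translates and dilates as the entries of a curve. Summing over dilations spreads this gain over all sufficiently high frequencies, as in the Calderón formula of wavelet analysis [15]. The curve can then be regenerated from its own absolute value by a matrix of norm less than $\rho$, and its oscillations can carry a message.

**Lemma 3:** *Let $s(\kappa)<s<3/2$ and $C_*>0$. There are constants $\rho_1<\rho$ and $\eta,C_0,C_1>0$ with the following property. Let $n$ be sufficiently large, let $m>4n$ be odd, and let $\Omega\in\{\pm1\}^{n\times n}$ satisfy $\|\Omega\|\le C_*\sqrt n$. Define*

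$$g_\Omega(\lambda):=n^{-s-1/2}\,\Omega\,\big[\cos(2\pi k\log_2\lambda)\big]_{k=n+1}^{2n}. \tag{13}$$

*Then there is an equation (12) satisfying the hypotheses of Lemma 2, whose dimension $N=O(m\log m)$ does not depend on $\Omega$. For every $\lambda\in[1,2]$, the last $n$ entries of its solution are within Euclidean distance $C_1m^{1/2-s}$ of $\eta^2g_\Omega(\lambda)$.*

A packing argument, of the kind used for a single minimizer in [6], now gives the main result.

**Proposition 3:** *Let $\kappa>1$, $0<\delta<1$, and*

$$\nu:=\min\{L,\ p,\ \epsilon^{-\alpha(\kappa)}\}.$$

*If $\nu$ exceeds a constant depending only on $\kappa$ and $\delta$, then every protocol that is $\epsilon$-accurate on $\mathcal P_0(\kappa)$ costs at least $p\,\nu^{1-\delta}$ bits across every cut of the network.*

**Corollary 1:** *Fix $\kappa>1$, and let $\epsilon\to0$ with $p,L\ge1/\epsilon$. The optimal communication between two agents on $\mathcal P_0(\kappa)$ is*

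$$p\,\epsilon^{-\alpha(\kappa)+o(1)}\ \text{ bits}.$$

*On $\mathcal P(\kappa)$, it lies between this quantity and $p\,\epsilon^{-\alpha(2\kappa-1)+o(1)}$. Furthermore, for $s(\kappa)<s<3/2$, no constant $C$ makes (8) valid throughout $\mathcal P_0(\kappa)$.*

The first two assertions combine Propositions 2 and 3. For the last, the proof of Proposition 2 turns (8) into a protocol with $O(\epsilon^{-1/s})$ fits, which would contradict Proposition 3. Some values of the exponents follow.

| $\kappa$ | $\downarrow1$ | $2$ | $3$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha(\kappa)$ | $2/3$ | $0.718$ | $3/4$ | $0.837$ | $0.940$ | $1$ |
| $\alpha(2\kappa-1)$ | $2/3$ | $3/4$ | $0.789$ | $0.874$ | $0.957$ | $1$ |

**Remark 2 (Warm Starts):** For large $L\le\min\{p,\epsilon^{-\alpha(\kappa)}\}$, the worst-case cost is at least $pL^{1-\delta}$ bits, while $L$ separate fits cost $O(pL\log^2(1/\epsilon))$. No reuse of earlier solutions can then save more than a factor $O(L^\delta\log^2(1/\epsilon))$. Transmitting only nonzero entries, as suggested in [1], is subject to the same bound.

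**Remark 3 (Orthonormal Designs):** If $H=I$, then $\beta(\lambda)=\mathcal S(b,\lambda)$, and $O(p\log(1/\epsilon))$ bits convey the whole path. The exponent therefore jumps from zero at $\kappa=1$ to more than $2/3$ at every $\kappa>1$.

## VI. Discussion

For well-conditioned Lasso paths without sign reversals, the optimal communication exponent is the number $\alpha(\kappa)$ in (2). The lower bound already applies when one agent holds all the informative data, because it bounds the length of any description of the path. The matching upper bound shows that scattering the data over a fixed network does not increase the exponent.

Two questions are not settled here. First, when coefficients can reverse sign, the exponent is only located between $\alpha(\kappa)$ and $\alpha(2\kappa-1)$. A version of Lemma 1 for two thresholds would be the natural way to close this gap. Second, the lower bound concerns protocols that deliver the path, as the cross-validation procedure of [1] does for each fold. It does not exclude a cheaper protocol that returns only the selected penalty.

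## Appendix

### A. Proof of Lemma 1

Put

$$\theta:=\sin\pi(s-1),\qquad A:=\frac{\Gamma(s+\frac12)^2}{\pi},\qquad D:=\frac{\theta\,\Gamma(2s+1)}\pi .$$

Then $C_s^2=(1+\theta)/(1-\theta)$. Euler's beta integral gives

$$D\int_0^\infty\frac{y^{s-1/2}}{(x+y)^{2s+1}}\,dy=\theta A\,x^{-s-1/2},\qquad x>0. \tag{14}$$

*Step 1: A Hardy inequality.* For an interval $(x_0,x_1)$, define $d(x)$ on it by

$$\frac1{d(x)}=\frac1{x-x_0}+\frac1{x_1-x}.$$

We show that every $u\in\mathcal U$ supported in $[x_0,x_1]$ satisfies

$$\|u\|_{(s)}^2\ge A\int u^2d^{-2s}. \tag{15}$$

The half-line case is classical [16]. Passing to an interval by inversion follows the treatment of lower orders in [17].

First let $u\in C_c^\infty(0,\infty)$, and let $v$ be its Riemann–Liouville derivative of order $s$, so that $\hat v=(i\xi)^s\hat u$. Then $v$ vanishes on the negative half-line, $\|v\|_{L^2}=\|u\|_{(s)}$, and

$$u(x)=\frac1{\Gamma(s)}\int_0^x(x-y)^{s-1}v(y)\,dy.$$

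Set $U(t):=e^{-(s-1/2)t}u(e^t)$ and $V(t):=e^{t/2}v(e^t)$. The last identity becomes $U=K*V$, where

$$K(t)=\frac{e^{-t/2}(1-e^{-t})^{s-1}}{\Gamma(s)}\mathbf 1_{t>0},\qquad\hat K(\xi)=\frac{\Gamma(\frac12+i\xi)}{\Gamma(s+\frac12+i\xi)}.$$

Since $K\ge0$, we have $|\hat K|\le\hat K(0)=A^{-1/2}$. Thus

$$\|u\|_{(s)}^2=\frac1{2\pi}\int\frac{|\hat U|^2}{|\hat K|^2}\ \ge\ A\int_0^\infty u(x)^2x^{-2s}dx. \tag{16}$$

The equality in (16) shows that the norm is unchanged by $U(t)\mapsto U(-t)$. This replaces $u$ by $\tilde u(x):=x^{2s-1}u(1/x)$. If $u\in C_c^\infty(0,1)$, then $\tilde u$ is supported in $(1,\infty)$, and (16) applied to $\tilde u(1+\cdot)$ gives

$$\|u\|_{(s)}^2\ge A\int_1^\infty\frac{\tilde u(x)^2}{(x-1)^{2s}}dx=A\int_0^1\frac{u(y)^2}{(y(1-y))^{2s}}dy.$$

Translation and scaling give (15) for smooth functions supported inside any interval. The general case follows by shrinking the support slightly, mollifying, and applying Fatou's lemma.

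*Step 2: Interaction of disjoint pieces.* Away from the origin, the inverse Fourier transform of $|\xi|^{2s}$ is $D|x|^{-2s-1}$. Hence nonnegative $u,v\in\mathcal U$ supported in intervals with disjoint interiors satisfy

$$\langle u,v\rangle_{(s)}=D\iint\frac{u(x)v(y)}{|x-y|^{2s+1}}\,dx\,dy\ge0. \tag{17}$$

If the intervals touch, (17) follows by moving them apart and letting the displacement tend to zero. The left side is continuous under translation, and the right side converges monotonically.

*Step 3: The upper bound.* Write $u=\sum_i\pm u_i$, where $u_i$ is the restriction of $|u|$ to the $i$th component of $\{u\ne0\}$. Define $d$ on each component as above, and set

$$E:=\sum_i\|u_i\|_{(s)}^2,\qquad Y:=\sum_{i\ne k}\langle u_i,u_k\rangle_{(s)}.$$

In (17), use

$$2|u(x)u(y)|\le u(x)^2\Big(\frac{d(y)}{d(x)}\Big)^{s-1/2}+u(y)^2\Big(\frac{d(x)}{d(y)}\Big)^{s-1/2}.$$

Let $x$ lie in the component $(x_0,x_1)$. If $y$ lies in another component, then $d(y)$ is at most the distance from $y$ to $[x_0,x_1]$. Integrating over all such $y$ and using (14),

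$$D\int\frac{d(y)^{s-1/2}}{|x-y|^{2s+1}}dy\le\theta A\big[(x-x_0)^{-s-1/2}+(x_1-x)^{-s-1/2}\big]\le\theta A\,d(x)^{-s-1/2}.$$

By symmetry and (15), $Y\le\theta A\int u^2d^{-2s}\le\theta E$. Therefore

$$\big\||u|\big\|_{(s)}^2=E+Y\le(1+\theta)E,\qquad\|u\|_{(s)}^2\ge E-Y\ge(1-\theta)E,$$

which proves (6).

*Step 4: Sharpness.* Let $U_0\ge0$ be a nonzero smooth bump, and put $U(t):=U_0(t/T)$. Define $u(x):=x^{s-1/2}U(\log x)$ for $x>0$, and $u(x):=0$ otherwise.

The function $|\hat K|^{-2}$ is continuous and grows polynomially. As $T\to\infty$, the equality in (16) therefore gives $\|u\|_{(s)}^2=(A+o(1))\|U\|_{L^2}^2$. By (17) and (14),

$$\langle u,u(-\cdot)\rangle_{(s)}=D\iint\frac{U(t)U(t')}{(2\cosh\frac{t-t'}2)^{2s+1}}\,dt\,dt'=(\theta A+o(1))\|U\|_{L^2}^2.$$

Both $\psi:=u-u(-\cdot)$ and $|\psi|=u+u(-\cdot)$ are smooth. The ratio $\||\psi|\|_{(s)}^2/\|\psi\|_{(s)}^2$ tends to $(1+\theta)/(1-\theta)$. □

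### B. Proof of Proposition 1

For data in $\mathcal P_0(\kappa)$, use the nonnegative program of Section III-A to define $\beta$ and $z$ on all of $[0,3]$. They are continuous and piecewise affine, with finitely many pieces.

Fix a smooth $\chi$ that is positive on $(0,3)$, zero elsewhere, and equal to one on $[1,2]$. The entries of $\chi z$ belong to $\mathcal U$, and $\chi|z|=|\chi z|$. Multiply (5) by $\chi$ and apply Lemma 1 entrywise. Since $\|b\|=O(\sqrt p)$,

$$\|\chi z\|_{(s)}\le\rho C_s\|\chi z\|_{(s)}+C\sqrt p.$$

The norm is finite, so (7) gives $\|\chi z\|_{(s)}=O(\sqrt p)$. The same bound follows for $\chi\beta=(\chi z+|\chi z|)/2$. By Plancherel's theorem, $\|f\|_{(s)}^2$ is a constant multiple of

$$\iint\|f'(x)-f'(y)\|^2|x-y|^{1-2s}\,dx\,dy.$$

Taking $f=\chi\beta$ and restricting the integral to $[1,2]^2$ proves (8).

For data in $\mathcal P(\kappa)$, minimize over $u,v\ge0$ the cost

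$$\tfrac12(u-v)^TH(u-v)+\mu u^Tv-b^T(u-v)+\lambda\mathbf 1^T(u+v).$$

Up to the constant $\|y\|^2/2$, this is at least the Lasso cost at $u-v$, with equality when $u^Tv=0$. Its minimizer is thus $(\beta(\lambda)^+,\beta(\lambda)^-)$.

In the orthonormal coordinates $(u-v)/\sqrt2$ and $(u+v)/\sqrt2$, its Hessian is $\operatorname{diag}(2H-\mu I,\mu I)$. The spectrum lies in $[\mu,(2\kappa-1)\mu]$. After multiplying the cost by a constant, the preceding argument applies with $2\kappa-1$ in place of $\kappa$. □

### C. Proof of Proposition 2

*Cost of a fit.* Suppose that the agents share a vector $\beta$ of norm $O(\sqrt p)$. Each rounds the entries of $X_j^T(X_j\beta-y_j)$ to multiples of $c\tau/J$. The rounded vectors are summed along a spanning tree, and the total is sent back.

In these units, every transmitted vector is an integer vector of $\ell_1$-norm $O(p/\tau)$. It can be encoded in $O(p\log(1/\tau))$ bits. The total is within $c\tau\sqrt p$ of $H\beta-b$.

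By (3), the map

$$T_\lambda(\beta):=\mathcal S\big(\beta-\mu(H\beta-b),\mu\lambda\big)$$

is a contraction with factor $1-1/\kappa$ and fixed point $\beta(\lambda)$. All agents iterate it using the rounded gradients, from zero or any common starting point of norm $O(\sqrt p)$. For small $c$, the iterates remain $O(\sqrt p)$, and (9) holds after $O(\log(1/\tau))$ steps.

*Accuracy.* The contraction property implies, for every $\beta$,

$$\kappa^{-1}\|\beta-\beta(\lambda)\|\le\|\beta-T_\lambda(\beta)\|\le2\|\beta-\beta(\lambda)\|. \tag{18}$$

The second bound in (9) is preserved by interpolation. Hence $r(\lambda)$ differs from $\|\tilde\beta(\lambda)-T_\lambda(\tilde\beta(\lambda))\|$ by at most $\tau\sqrt p$. On an accepted interval, the error is at most $7\kappa\tau\sqrt p\le\epsilon\sqrt p$.

*Number of fits.* Let $[x_0,x_1]$ be a rejected interval of length $\ell$. By (18), the error of $\tilde\beta$ exceeds $\frac52\tau\sqrt p$ at some $\lambda$ in it. By (9), the linear interpolant $\bar\beta$ of the exact endpoint solutions has error greater than $\tau\sqrt p$ there. Now

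$$\beta(\lambda)-\bar\beta(\lambda)=\frac1\ell\int_{x_0}^{\lambda}\!\int_{\lambda}^{x_1}\big(\beta'(x)-\beta'(y)\big)\,dy\,dx.$$

The Cauchy–Schwarz inequality gives

$$\tau^2p\le\ell^{2s-1}\int_{x_0}^{x_1}\!\!\int_{x_0}^{x_1}\frac{\|\beta'(x)-\beta'(y)\|^2}{|x-y|^{2s-1}}\,dx\,dy.$$

Dyadic intervals of equal length have disjoint interiors. By (8), at most $\min\{1/\ell,\ C\ell^{2s-1}/\epsilon^2\}$ intervals of length $\ell$ are rejected. Summing over $\ell=1,\frac12,\frac14,\ldots$ gives $O(\epsilon^{-1/s})$ rejections, each causing one fit. Choose $s$ in Proposition 1 with $1/s\le a+\delta$.

The other two terms in (11) come from simpler protocols. The agents can fit each of the $L$ grid points separately. Alternatively, they can share $H$ and $b$ to entrywise accuracy $c\epsilon/p$, which suffices by strong convexity. This costs $O(p^2\log(p/\epsilon))$ bits per link, and $\log p=O(\log(1/\epsilon))$ whenever $p$ attains the minimum in (11). □

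### D. Proof of Lemma 2

Define the symmetric matrix

$$W_0:=\frac12\begin{bmatrix}M+M^T&M-M^T\\M^T-M&-M-M^T\end{bmatrix}.$$

It maps $(v,v)$ to $(Mv,-Mv)$, and $(v,-v)$ to $(M^Tv,M^Tv)$. Hence $\|W_0\|\le\rho_1$, and $z:=(x,-x)$ satisfies

$$z=W_0|z|+(c_0,-c_0)+\lambda(c_1,-c_1).$$

Put $u:=z^+=(x^+,x^-)$, $w:=z^-$ and $H_0:=(I+W_0)^{-1}(I-W_0)$. Rearranging gives

$$H_0u-d_0+\lambda d_1=w, \tag{19}$$

where $d_0:=(I+W_0)^{-1}(c_0,-c_0)$ and $d_1:=-(I+W_0)^{-1}(c_1,-c_1)$ have norm $O(\sqrt N)$. Because $\rho_1<\rho$, the spectrum of $H_0$ lies in a fixed compact subinterval of $(\kappa^{-1/2},\kappa^{1/2})$.

The Lasso has the vector $\mathbf 1$ where (19) has $d_1$. This is corrected with $RN$ additional predictors. Set

$$G:=\frac{\mathbf 1_{RN}(\mathbf 1_{2N}-d_1)^T}{RN},\qquad X:=\begin{bmatrix}H_0^{1/2}&0\\G&I\end{bmatrix},\qquad y:=\begin{bmatrix}H_0^{-1/2}d_0\\3\,\mathbf 1_{RN}\end{bmatrix}.$$

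Here $\|G\|=O(R^{-1/2})$, $\|Gu\|_\infty=O(1/R)$, and $\|y\|^2=9RN+O(N)$, with constants independent of $R$. For a sufficiently large constant $R$, the data lie in $\mathcal P(\kappa)$ and the vector

$$\beta:=\big(u,\ (3-\lambda)\mathbf 1_{RN}-Gu\big)$$

is nonnegative for $\lambda\in[1,2]$. By (19),

$$X^T(y-X\beta)=\big(\lambda\mathbf 1_{2N}-w,\ \lambda\mathbf 1_{RN}\big).$$

Since $0\le w\le2\le2\lambda$ entrywise, all entries of this vector lie in $[-\lambda,\lambda]$. They equal $\lambda$ wherever $\beta$ is positive. These are the optimality conditions for (1). □

### E. Proof of Lemma 3

All constants in this proof are independent of $m$, $n$ and $\Omega$.

*Step 1: The waveforms.* By (7) and Lemma 1, there are $\rho_0<\rho$ and a function $\psi$, with $\psi$ and $|\psi|$ smooth, such that

$$\|\psi\|_{(s)}<\rho_0\big\||\psi|\big\|_{(s)}. \tag{20}$$

After rescaling, $\psi$ is supported in $(-\frac12,\frac12)$ and $|\psi|\le1$.

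For $\phi\in\{\psi,|\psi|\}$, put $F_\phi(\xi):=\xi^{2s+1}|\hat\phi(\xi)|^2$ for $\xi>0$. This function has bounded variation, is $O(\xi^{2s+1})$ at zero, and decays rapidly at infinity. As $q\downarrow1$, it follows that

$$(\log q)\sum_{j\in\mathbb Z}F_\phi(q^{-j}\xi)\ \longrightarrow\ \int_0^\infty F_\phi(\zeta)\frac{d\zeta}\zeta=\pi\|\phi\|_{(s)}^2, \tag{21}$$

uniformly in $\xi>0$. By (20), we may fix $q>1$ so that both sums are bounded above and away from zero, and the supremum over $\xi$ of the ratio of the $\psi$ sum to the $|\psi|$ sum is less than $\rho_0^2$.

Let $j_*:=\lceil2\log_qm\rceil$. For $0\le j\le j_*$, let $\varphi_j$ be the 1-periodic function equal to $q^{-j(s-1/2)}\psi(q^jt)$ on $[-\frac12,\frac12]$. Define

$$f(t):=\big[\varphi_j(t-l/m)\big]_{0\le j\le j_*,\ 0\le l<m},$$

and expand

$$f(t)=\sum_kf_ke^{2\pi ikt},\qquad|f(t)|=\sum_kh_ke^{2\pi ikt}.$$

The entries of $f_k$ and $h_k$ depend on $l$ only through the factor $e^{-2\pi ikl/m}$. Within each family, vectors whose indices differ modulo $m$ are therefore orthogonal. For $k\ne0$,

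$$\|f_k\|^2=\frac m{(2\pi|k|)^{2s+1}}\sum_{j=0}^{j_*}F_\psi(2\pi|k|q^{-j}).$$

The same formula holds for $h_k$ with $F_{|\psi|}$. Also, $\|f_0\|^2,\|h_0\|^2\le m\sum_{j\ge0}q^{-j(2s+1)}$. Thus

$$\|f_k\|,\ \|h_k\|\le C\sqrt m\,(1+|k|)^{-s-1/2}\qquad\text{for all }k. \tag{22}$$

Compare these finite sums with the full sums in (21). The omitted terms with $j<0$ have a total that tends to zero as $|k|\to\infty$. For $|k|<m/2$, those with $j>j_*$ have arguments below $\pi/m$, so their total tends to zero as $m\to\infty$. Consequently, there is a constant $k_0$ such that, for large $m$,

$$\|f_k\|\le\rho_0\|h_k\|,\qquad\|h_k\|\ge c\sqrt m\,|k|^{-s-1/2},\qquad k_0<|k|<m/2. \tag{23}$$

We take $n>k_0$.

Finally, group the indices $|k|>m/2$ by their residues modulo $m$. By (22), each group contributes a vector of norm $O(m^{-s})$, and the $m$ groups are orthogonal. Uniformly in $t$,

$$\Big\|\sum_{|k|>m/2}f_ke^{2\pi ikt}\Big\|+\Big\|\sum_{|k|>m/2}h_ke^{2\pi ikt}\Big\|=O(m^{1/2-s}). \tag{24}$$

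*Step 2: Regenerating the curve.* With $*$ denoting conjugate transposition, define

$$M_1:=\sum_{k_0<|k|<m/2}\frac{f_kh_k^*}{\|h_k\|^2}.$$

This matrix is real, since the terms $k$ and $-k$ are conjugate. Orthogonality and (23) give $\|M_1\|\le\rho_0$. By (24),

$$f=M_1|f|+f_{\rm low}+O(m^{1/2-s}),\qquad f_{\rm low}(t):=\sum_{|k|\le k_0}f_ke^{2\pi ikt}. \tag{25}$$

Here and below, error terms are uniform bounds on Euclidean norms.

*Step 3: Supplying the low frequencies.* Put $t=\log_2\lambda$. By (22), $f_{\rm low}$ and its first two derivatives in $\lambda$ have norm $O(\sqrt m)$. Its piecewise linear interpolant at the points $1+l/m$, $0\le l\le m$, has error $O(m^{-3/2})$ and slope jumps of norm $O(m^{-1/2})$.

Let $v(\lambda):=[\lambda-1-l/m]_{l=1}^{m-1}$, and let the columns of $M_2$ be half these jumps. The Frobenius norm of $M_2$ is $O(1)$, and

$$f_{\rm low}=M_2|v|+e_0+\lambda e_1+O(m^{-3/2}) \tag{26}$$

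for some vectors $e_0,e_1$ of norm $O(\sqrt m)$.

*Step 4: Encoding the message.* Let $Z$ have rows $\operatorname{Re}(h_k^*)/\|h_k\|^2$ for $n<k\le2n$. Orthogonality and (23) give $\|Z\|\le Cn^{s+1/2}/\sqrt m$. Moreover, $Z$ maps $\sum_{|k|<m/2}h_ke^{2\pi ikt}$ to the vector of cosines in (13). Hence $M_3:=n^{-s-1/2}\Omega Z$ has norm $O(1)$, and (24) yields

$$g_\Omega=M_3|f|+O(m^{1/2-s}). \tag{27}$$

*Step 5: Assembly.* Set

$$x^\circ:=\begin{bmatrix}v\\\eta f\\\eta^2g_\Omega\end{bmatrix},\qquad M:=\begin{bmatrix}0&0&0\\\eta M_2&M_1&0\\0&\eta M_3&0\end{bmatrix},\qquad c_0+\lambda c_1:=\begin{bmatrix}v(\lambda)\\\eta(e_0+\lambda e_1)\\0\end{bmatrix}.$$

Choose a constant $0<\eta\le1$ so small that $\|M\|\le\rho_1:=(\rho_0+\rho)/2$. The dimension is $N=(m-1)+m(j_*+1)+n$, and $\|c_0\|,\|c_1\|=O(\sqrt N)$.

By (25)–(27), $x^\circ$ satisfies (12) up to an error $O(m^{1/2-s})$. The right side of (12) is a contraction with factor $\rho_1$. Its fixed point therefore obeys

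$$\|x(\lambda)-x^\circ(\lambda)\|\le C_1m^{1/2-s},\qquad\lambda\in[1,2].$$

Every entry of $x^\circ$ has modulus at most one, so $\|x(\lambda)\|_\infty\le2$ for large $n$. □

### F. Proof of Proposition 3

Choose $s\in(s(\kappa),3/2)$ with $s(1-\delta/2)<s(\kappa)$, and put $n:=\lfloor\nu^{1-\delta/2}\rfloor$. Fix $C_*$ so that at least half of all $n\times n$ sign matrices have norm at most $C_*\sqrt n$; an absolute constant suffices [18, Sec. 4.4]. Since $s>1/2$, there is an odd $m=O(n)$ with $m>4n$ and

$$2C_1m^{1/2-s}\le\tfrac12\eta^2n^{1/2-s}. \tag{28}$$

Lemmas 2 and 3 associate with each such matrix a Lasso instance with $p_0=O(n\log n)$ predictors. For large $\nu$, we have $p_0\le p$ and $4n<L$.

Take the direct sum of $B:=\lfloor p/p_0\rfloor$ instances, each with its own sign matrix. Fill the remaining coordinates with an identity design and zero responses. The resulting data lie in $\mathcal P_0(\kappa)$.

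At least a fraction $2^{-B}$ of all arrays of $Bn^2$ signs satisfy the norm condition in every block. By Hoeffding's inequality, a Hamming ball of radius $Bn^2/4$ contains at most a fraction $e^{-Bn^2/8}$ of all arrays. Greedy selection gives a family $\mathcal F$ of admissible arrays, at pairwise distance at least $Bn^2/4$, with

$$\log|\mathcal F|\ge\frac{Bn^2}8-B\log2\ge\frac{c\,pn}{\log n}. \tag{29}$$

Because $L>4n$, the cosines in (13) are orthogonal on the grid, with mean square $1/2$. Two distinct members $(\Omega_i)$ and $(\Omega_i')$ of $\mathcal F$ therefore satisfy

$$\frac1L\sum_{l=0}^{L-1}\sum_{i=1}^B\|g_{\Omega_i}(\lambda_l)-g_{\Omega_i'}(\lambda_l)\|^2=\frac{n^{-2s-1}}2\sum_{i=1}^B\|\Omega_i-\Omega_i'\|_F^2\ge\frac B2n^{1-2s}.$$

By Lemma 3 and (28), the root-mean-square distance over the grid between the corresponding stacked solutions of (12) is at least

$$\big(2^{-1/2}-\tfrac12\big)\,\eta^2\sqrt B\,n^{1/2-s}.$$

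These solutions are recovered from the Lasso paths by $x=x^+-x^-$, a linear map of norm $\sqrt2$. Also, $B\ge cp/(n\log n)$. In the normalized metric of (4), the two paths are thus at distance at least

$$\frac{c\,n^{-s}}{\sqrt{\log n}}>2\nu^{-s(\kappa)}\ge2\epsilon,$$

provided that $\nu$ is large. No output can satisfy (4) for two members of $\mathcal F$.

Given a cut, assign the data to an agent on one side and give all other agents zero data. Suppose that an $\epsilon$-accurate protocol costs $Q$ bits across the cut. By averaging, some fixed value of all its randomness succeeds on at least two thirds of $\mathcal F$.

With that randomness fixed, the output of an agent on the other side is determined by the exchanged bits. It takes at most $2^{Q+1}$ values, so $2^{Q+1}\ge\frac23|\mathcal F|$. By (29), $Q\ge c\,pn/\log n-2$, which exceeds $p\,\nu^{1-\delta}$ for large $\nu$. None of the constants in this construction depends on the network. □

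## References

[1] G. Mateos, J. A. Bazerque, and G. B. Giannakis, "Distributed sparse linear regression," *IEEE Trans. Signal Process.*, vol. 58, no. 10, 2010.

[2] J. Friedman, T. Hastie, H. Höfling, and R. Tibshirani, "Pathwise coordinate optimization," *Ann. Appl. Stat.*, vol. 1, 2007.

[3] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. ICML*, 2012.

[4] J. Giesen, J. Mueller, S. Laue, and S. Swiercy, "Approximating concavely parameterized optimization problems," in *Proc. NIPS*, 2012.

[5] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi, "Safe grid search with optimal complexity," in *Proc. ICML*, 2019.

[6] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, vol. 3, 1987.

[7] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020.

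[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024.

[9] P. Kacham and D. P. Woodruff, "Sketching algorithms and lower bounds for ridge regression," arXiv:2204.06653, 2022.

[10] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[11] O. L. Mangasarian and R. R. Meyer, "Absolute value equations," *Linear Algebra Appl.*, vol. 419, 2006.

[12] G. Bourdaud and Y. Meyer, "Fonctions qui opèrent sur les espaces de Sobolev," *J. Funct. Anal.*, vol. 97, 1991.

[13] R. Musina and A. I. Nazarov, "A note on truncations in fractional Sobolev spaces," *Bull. Math. Sci.*, vol. 9, 2019.

[14] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, 1967.

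[15] I. Daubechies, *Ten Lectures on Wavelets*. SIAM, 1992.

[16] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed. Cambridge Univ. Press, 1952.

[17] M. Loss and C. Sloane, "Hardy inequalities for fractional integrals on general domains," *J. Funct. Anal.*, vol. 259, 2010.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
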